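# Lower Bounds for Decomposition of Sparse Convex Programs: Trees with Blocks of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound from below the number of iterations of decomposition methods for convex programs whose blocks have bounded size and are linked along a tree of bounded degree. The methods may compute without limit, but the blocks communicate by messages of limited length. Let each constraint link at most $N+1$ blocks, and let $\kappa$ be the condition number of the augmented Lagrangian. For messages of length polynomial in $N\kappa$, halving the error requires $(N\kappa)^{1/2-\delta}$ iterations in the worst case, even with randomization. Here $\delta>0$ is arbitrary, $N\kappa$ is large, and the block size depends only on $\delta$ and on the degree of the polynomial. An accelerated separable approximation attains the exponent $1/2$. For deterministic methods the bound holds already on trees of depth $(N\kappa)^\delta$. Moreover, with $N=1$ and 30 variables per block, no deterministic method has both iteration count and message length polylogarithmic in $\kappa$ and in the number of blocks. We apply the construction to multistage stochastic programs of fixed stage dimension.

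**Keywords:** Decomposition, Augmented Lagrangians, Sparsity, Lower Bounds.

## 1. Introduction

Decomposition pays off when the number of coordination steps stays small as the problem grows. This paper asks whether sparsity of the linking constraints can guarantee that.

For convex functions $f_i$ and closed convex sets $X_i$, consider the problem

$$\min \sum_{i=1}^L f_i(x_i),\qquad Ax=\sum_{i=1}^L A_ix_i=b,\qquad x_i\in X_i,\quad i=1,\dots,L. \tag{1.1}$$

Suppose that no linking constraint involves more than $N+1$ blocks. Ruszczyński [13] showed that this number controls the iteration count of the Diagonal Quadratic Approximation method (DQA). With a condition number $\kappa\ge1$, defined in section 2, DQA halves the error in the augmented Lagrangian within $O(N^3\kappa)$ iterations. The dependence on $N$ was improved in [14] under strong convexity, and acceleration gives $O(\sqrt{N\kappa})$.

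The number $N$ is a crude description of sparsity. When the blocks are small and are linked along a tree, as in multistage stochastic programming, one may hope for much more. Linear programs of bounded treewidth can be solved in nearly linear time [7]. A sum of Lipschitz convex functions of few variables each can be minimized with polylogarithmically many subgradient evaluations per term on average, regardless of conditioning [6]. One might therefore expect a good coordinator to need only polylogarithmically many iterations on such problems.

We prove three lower bounds. They apply to all methods in which each block sends a message of limited length in each iteration.

1. For messages of $(N\kappa)^a$ bits and large $N\kappa$, every randomized method needs $(N\kappa)^{1/2-\delta}$ iterations to halve the error. The blocks form a tree, and their size depends only on $\delta$ and $a$ (Theorem 1). The number of blocks is exponential in the number of iterations.
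2. For deterministic methods the same bound holds on trees with only $(N\kappa)^\delta$ levels (Theorem 2). Hence sequential passes through the tree do not improve the exponent either.
3. With $N=1$ and 30 variables per block, deterministic methods with $2^h$-bit messages need $2^h$ iterations on problems with $\log L=O(h^3)$ and $\log\kappa=O(h^2)$ (Theorem 3).

Section 2 defines the class of methods. Section 3 introduces the basic block of our constructions, which corrects the growth of errors along a tree in bounded dimension. Sections 4 and 5 treat randomized and deterministic methods. Section 6 deals with stochastic programming.

The earlier lower bounds known to us do not cover this setting. The classical $\sqrt\kappa$ bound [10] uses a tridiagonal quadratic, whose blocks could disclose their data in one iteration. The bounds in [1], [8] and [17] concern restricted classes of methods, and [1] asks for multi-round bounds free of such restrictions. The parallel oracle bounds in [5, 9, 16] use dense functions of growing dimension. Reductions from pointer chasing to linear programming appear in [2, 3], without a restriction to small blocks on a tree. Our information arguments adapt those for pointer chasing [11], and the adversary of section 5 is close to that of [15]. The new ingredient is the embedding of a long pointer chase in a moderately conditioned convex program whose blocks all have bounded size.

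Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are binary, and TV denotes total variation distance.

## 2. Preliminaries

For fixed multipliers $\pi$ and a penalty $\rho>0$, the augmented Lagrangian of (1.1) is

$$\Lambda(x)=\sum_i f_i(x_i)+\langle\pi,b-Ax\rangle+\tfrac12\rho\|b-Ax\|^2 .$$

Let $\hat\Lambda$ be its minimum over $X=X_1\times\dots\times X_L$, and let $\hat X$ be the set of minimizers. As in [13], we assume quadratic growth:

$$\Lambda(x)-\hat\Lambda\ge\gamma\,\mathrm{dist}(x,\hat X)^2,\qquad x\in X. \tag{2.1}$$

Put $\alpha=\max_i\|A_i\|$ and $\kappa=\rho\alpha^2/\gamma$. Given a starting point $x^0\in X$, we say that $x\in X$ *halves the error* if $\Lambda(x)-\hat\Lambda\le\frac12(\Lambda(x^0)-\hat\Lambda)$. The following upper bound is standard.

**Proposition 1.** *The error can be halved in at most $2\sqrt{(N+1)\kappa}$ iterations, each solving one proximal subproblem per block.*

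*Proof.* The Cauchy–Schwarz inequality in each row gives $\|A\|^2\le(N+1)\alpha^2$. If the smooth part of a composite convex function has an $\ell$-Lipschitz gradient, $k$ steps of the accelerated proximal gradient method leave an error of at most $2\ell\,\mathrm{dist}(x^0,\hat X)^2/(k+1)^2$ [4, Theorem 10.34]. Take $\ell=\rho(N+1)\alpha^2$ and use (2.1). □

A *method with $B$-bit messages* works in rounds. The set $X_i$ is known only to block $i$, and all other data are public. In each round every block announces $B$ bits, which depend arbitrarily on $X_i$ and on all messages of earlier rounds. At the end, block $i$ outputs a point of $X_i$ depending on $X_i$ and on all messages. A coordinator is implicit, since every block can repeat its calculations. A *randomized* method is a probability distribution over such methods.

For a family of problems, a deterministic method *needs $R$ rounds* if, with fewer rounds, it fails to halve the error on some member. For a randomized method, failure means a success probability below $1/2$. The method may be designed for the family.

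We call (1.1) a *tree problem* if its blocks form groups of $\lceil N/2\rceil$ with two properties. First, the groups are the nodes of a rooted tree with at most four children per node. Second, every linking constraint involves only one node and one of its children. Each constraint then links at most $N+1$ blocks. The essential case is $N=1$, where each node is a single block. Larger $N$ will be obtained by replication.

## 3. Switches and networks

Fix integers $n,m\ge1$, and put $p=nm$, $M=2^p$ and $\Gamma=4n^29^m$. A *key* is an element of $\Theta=\{0,1\}^{n\times m}$. Number the positions $(k,l)$ from $1$ to $p$ in order of nondecreasing $l$, and write $\theta_j$ for the digit of $\theta$ in position $j$.

For $j=0,\dots,p$, give position $(k,l)$ the weight $3^{-l}/n$, multiplied by $6/5$ if its number is at most $j$. Let $t^j(\theta)\in R^n$ be the vector of weighted row sums of $\theta$. Its coordinates lie in $[0,0.6/n]$, and $t^p=\frac65t^0$.

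Along a row, successive weights fall by a factor of at least 3. Considering the first differing digit in a row, we obtain

$$\|t^j(\sigma)-t^j(\theta)\|\ge\omega/2\quad\text{if $\sigma$ and $\theta$ differ in a position of weight }\omega. \tag{3.1}$$

For $y=(y_0,y_1,y_2)\in R\times R^n\times R$ we call $y_0$ the *mass*, and we define

$$v^j(\theta)=\big(1,\,t^j(\theta),\,\|t^j(\theta)\|^2\big),\qquad d^j_\theta(y)=\|t^j(\theta)\|^2y_0-2\langle t^j(\theta),y_1\rangle+y_2 .$$

Then $\|v^j(\theta)\|^2\le2$, and the linear functional $d_\theta^j$ has norm at most 2. Moreover $d^j_\theta(v^j(\sigma))=\|t^j(\sigma)-t^j(\theta)\|^2$, so

$$d^j_\theta(v^j(\theta))=0,\qquad 1/\Gamma\le d^j_\theta(v^j(\sigma))\le1\quad\text{for }\sigma\ne\theta. \tag{3.2}$$

We omit the superscript when it is 0 or clear from the argument. Let $C$ be the cone generated by the vectors $v^0(\sigma)$.

A *switch of type $j$*, where $1\le j\le p$, has four children arranged in a $2\times2$ array. A *$\sigma$-line* is a row of this array if $\sigma_j=0$, and a column if $\sigma_j=1$. The switch holds a private *table*, which assigns to each key $\sigma$ a subset $P(\sigma)$ of some $\sigma$-line. It relates an input $y$ to four outputs $y^c$ by

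$$y=\sum_\sigma\lambda_\sigma v^{j-1}(\sigma),\qquad y^c=\frac12\sum_{\sigma:\,c\in P(\sigma)}\lambda_\sigma v^{\,j\bmod p}(\sigma),\qquad\text{for some }\lambda\ge0. \tag{3.3}$$

Only $y$ and the $y^c$ are variables. The coefficients $\lambda_\sigma$ serve to describe a polyhedral cone.

Two features of this design will be used. A random $\sigma$-line contains a given child with probability $1/2$ for every $\sigma$, so, as in secret sharing, the position of a child says nothing about the key. On the other hand, a row and a column meet in only one child. This allows the switch to stretch one digit without increasing the error passed to the children selected by the correct key.

**Lemma 1.** *Let $\chi_j=1$ for $j<p$ and $\chi_p=25/36$. Under (3.3), for every key $\theta$,*

$$\sum_{c\in P(\theta)}d_\theta(y^c)\le\chi_j\,d_\theta(y),\qquad \sum_{c\notin P(\theta)}y_0^c\le\sum_{\sigma\ne\theta}\lambda_\sigma\le\Gamma d_\theta(y).$$

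*Proof.* The second assertion follows from (3.2) and $|P(\sigma)|\le2$.

For the first, fix $\sigma$ and put $D=t^{j-1}(\sigma)-t^{j-1}(\theta)$ and $D'=t^j(\sigma)-t^j(\theta)$. If $\sigma_j=\theta_j$, then $D'=D$. Otherwise $|P(\sigma)\cap P(\theta)|\le1$, and (3.1) gives $\|D'-D\|\le\frac25\|D\|$, whence $\|D'\|^2\le2\|D\|^2$. In both cases

$$\tfrac12|P(\sigma)\cap P(\theta)|\,\|D'\|^2\le\|D\|^2 .$$

Multiply by $\lambda_\sigma$ and sum. For $j=p$ the outputs use $t^0=\frac56t^p$, which supplies the factor $25/36$. □

Put

$$g=5p\Gamma,\qquad K=12g^2,\qquad J=sp,$$

where $s$ is the least integer with $(36/25)^s\ge20g$. For fixed $n$ we have $J=O(m^2)$. A *cascade* is a complete four-ary tree with $J$ levels of switches, whose types from the top are $1,\dots,p$, repeated $s$ times. We shall use the following numerical fact.

> **(∗)** Start from $u\le4g^2$ and apply $u\mapsto\chi_ju+\Gamma$ for the levels of a cascade, from the bottom up. Then all values are at most $5g^2$, and the last is at most $g$.

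Indeed, one period maps $u$ to $\frac{25}{36}u+p\Gamma$. After $i$ periods the value is at most $(25/36)^i4g^2+4p\Gamma$, and within a period it grows by at most $p\Gamma$.

A *network* is a rooted tree with at most four children per node. The variables of a node form *ports*: an upper port, and one port for each child. They are confined to a polytope that contains 0 and may depend on a table. Each edge $e$, called a *link*, requires its two ports to be equal, and $w_e$ denotes their difference.

A link carries two numbers that do not depend on the tables. One is $\mu_e=2^{-k}$, where $k$ is the number of switches above $e$. The other, $\nu_e>0$, will be specified in each construction. The upper port of the node below $e$ contains a vector $y$ restricted by $y_0\le\mu_e$. At the root we require $y=\zeta v(\theta^0)$ with $0\le\zeta\le1$, for a fixed key $\theta^0$.

For given tables, we say that the network has *weight at most $W$*, where $W\ge1$, if there is a set of *live* links such that:

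- $\sum_{e\ \mathrm{live}}\mu_e\nu_e\le W$;
- some point with $\zeta=1$ satisfies all node and link constraints, has ports of norm at most $2\mu_e$ on live links and zero on other links, and has norm at most 2 on the upper port of the root.

We then write $\mathcal E=K\sum_{e\ \mathrm{live}}\nu_e\|w_e\|$.

Given $N$, $\kappa$ and $W$, a network defines a tree problem as follows. Multiply both ports of each link by $\sqrt{\nu_e/\mu_e}$. Replace each node by $r=\lceil N/2\rceil$ blocks, each having $1/r$ times the polytope of the node as its feasible set. The variables of the node are the sums over these blocks, and the links give the constraints $Ax=0$. Take $\pi=0$, $\rho=\kappa$, $x^0=0$ and the separable objective $\|x\|^2-\beta\zeta$, where $\beta=24W/r$. Thus

$$\Lambda(x)=\|x\|^2-\beta\zeta+\tfrac12\kappa\|Ax\|^2. \tag{3.4}$$

Here $\alpha=1$ and (2.1) holds with $\gamma=1$, so the condition number is $\kappa$. Varying the tables gives a family of problems that differ only in the sets $X_i$.

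**Lemma 2.** *Let the network have weight at most $W$, and let*

$$N\kappa\ge(80\,\Gamma KW)^2. \tag{3.5}$$

*Then every point that halves the error has $\zeta\ge1/4$ and $\mathcal E<1/(8\Gamma)$.*

*Proof.* Take the point in the definition of weight and split it equally within each group. It has $\|x\|^2\le(8W+4)/r\le\beta/2$, so $\hat\Lambda\le-\beta/2$. Since $\Lambda(0)=0$, a point that halves the error has $\Lambda(x)\le-\beta/4$. By (3.4), $\zeta\ge1/4$ and $\|Ax\|^2\le2\beta/\kappa\le96W/(N\kappa)$. The Cauchy–Schwarz inequality gives

$$\mathcal E\le K\sqrt W\,\|Ax\|\le\frac{\sqrt{96}}{80\,\Gamma}<\frac1{8\Gamma}.\qquad□$$

**Remark.** Our model includes the usual subproblem methods in exact arithmetic. In all networks below, a table enters only through the generators of a cone, and each generator depends on one table entry. Suppose that a block with $k$ variables must return the least-norm minimizer of a public convex function over $X_i$. By Carathéodory's theorem, this point uses at most $k$ generators. The block announces the corresponding keys and entries in $k(2p+3)$ bits, and everybody recovers the point by solving the subproblem with these generators only.

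In our theorems this length is logarithmic in the permitted one. Hence, with least-norm tie-breaking, the theorems cover DQA, the Dantzig–Wolfe method, dual bundle methods, and the method of Proposition 1.

## 4. Randomized methods

Stack $T$ layers of cascades into a complete four-ary tree. Below the last layer attach *terminals*, which have no table and require $y\in C$ together with the mass bound. Each port is a single vector $y$, and $\nu_e=1$.

In this section every $P(\sigma)$ is a full $\sigma$-line. A switch in the bottom level of a cascade also stores a key $F(\sigma)$ in entry $\sigma$, and its outputs in (3.3) use $v(F(\sigma))$ in place of $v(\sigma)$.

The root is live, with key $\theta^0$. A live switch with key $\theta$ has live children $P(\theta)$. Their key is $F(\theta)$ if the switch is at the bottom of a cascade, and $\theta$ otherwise. Links to live nodes are live. Putting $\mu_e$ times the encoded key on each live link shows that the weight is at most $W=TJ$.

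We first show that a nearly feasible point must contain the keys of many live terminals.

**Lemma 3.** *Every point satisfying the node constraints has*

$$\sum_{\text{live terminals}}\big(y_0-\Gamma d_\theta(y)\big)\ge\zeta-\mathcal E,$$

*where $\theta$ denotes the key of the terminal.*

*Proof.* For a live node with key $\theta$, let $S$ and $\mathcal E'$ be the parts of the left side and of $\mathcal E$ belonging to its subtree. We prove, from the bottom up, inequalities

$$y_0-S\le u\,d_\theta(y)+\mathcal E' \tag{4.1}$$

with $u\le5g^2$. At a terminal, $u=\Gamma\le g$. Replacing $y$ by the port at the other end of a link $e$ costs at most $(1+2u)\|w_e\|\le K\|w_e\|$.

A switch with full lines has $y_0=\sum_cy_0^c$. Sum (4.1) over the live children and apply Lemma 1. At an ordinary switch this changes $u$ to $\chi_ju+\Gamma$. At the bottom of a cascade, (3.2) gives

$$\sum_{c\in P(\theta)}d_{F(\theta)}(y^c)\le\sum_{\sigma\ne\theta}\lambda_\sigma\le\Gamma d_\theta(y),$$

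so a value $u\le g$ becomes at most $\Gamma g+\Gamma\le\chi_p4g^2+\Gamma$. By (∗), we again have $u\le g$ at the top of the cascade. At the root $d_{\theta^0}(y)=0$, and (4.1) is the assertion. □

Now draw all table entries independently and uniformly. Follow a random live path, choosing between the two live children by fair coins. Let $Z_k$ consist of the node reached after $k$ cascades and its key. Let $\Pi_k$ consist of $Z_1,\dots,Z_k$ and the messages of the first $k$ rounds. For a node–key pair $Z$, let $\mathcal U(Z)$ be the uniform law on pairs formed by a descendant $J$ levels below and a key.

**Lemma 4.** *For a deterministic method in which each node sends $B$ bits per round, and for $k<T$,*

$$\Delta_k:=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Z_{k+1}\mid\Pi_k),\ \mathcal U(Z_k)\big)\le kJ\sqrt{TB/M}.$$

*Proof.* Given the earlier messages, a message restricts only the table of its sender. Given $Z_{k-1}$, the value of $Z_k$ fixes the coins and one entry of each table on the intervening path. Hence, given $\Pi_k$, the tables are independent and uniform on certain sets $\mathcal F_i^k$, and the unused coins remain independent. Clearly $\Delta_0=0$.

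For $k\ge1$, the conditional law of $Z_{k+1}$ is $Q(Z_k)$, where the kernel $Q$ is obtained by drawing the tables of layer $k+1$ from the sets $\mathcal F_i^k$. Given $\Pi_{k-1}$, this kernel depends only on the tables of layer $k+1$. The pair $Z_k$ depends only on the tables and coins of layer $k$. They are therefore conditionally independent, and

$$\Delta_k\le\Delta_{k-1}+\mathbb E\,\mathrm{TV}\big(Q(Z),\mathcal U(Z)\big), \tag{4.2}$$

where $Z$ is drawn afresh from $\mathcal U(Z_{k-1})$.

Let $\epsilon(i,\sigma)$ be the TV distance from uniform of entry $\sigma$ of a table drawn from $\mathcal F_i^k$. Couple the walk defining $Q(Z)$ with an ideal walk that reads uniform entries, and thus ends with law $\mathcal U(Z)$. The last term of (4.2) is at most the sum, over the $J$ levels, of $\mathbb E\,\epsilon(i,\sigma)$ along the ideal walk. At each level, $i$ is a uniform descendant of the node of $Z_{k-1}$, and $\sigma$ is an independent uniform key.

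Put $D_i=\log(|\mathcal F_i^0|/|\mathcal F_i^k|)$. Subadditivity of entropy, Pinsker's inequality and concavity of the square root give

$$\frac1M\sum_\sigma\epsilon(i,\sigma)\le\sqrt{D_i/M}.$$

Fix the coins and all tables except that of $i$. As this table varies, $\Pi_k$ takes at most $2^{kB}$ values, and $\mathcal F_i^k$ is the class of tables giving the observed value. So the conditional mean of $D_i$ is at most $kB$. Whether the ideal walk visits $i$ does not depend on the table of $i$. Each level therefore contributes at most $\sqrt{TB/M}$ to (4.2). □

**Theorem 1.** *For every $\delta\in(0,\frac12)$ and $a\ge1$ there are constants $n_0$ and $U_0$ with the following property. For every integer $N\ge1$ and every $\kappa\ge1$ with $N\kappa\ge U_0$, there is a family of tree problems with condition number $\kappa$, quadratic $f_i$, and polytopes $X_i$ in at most $n_0$ variables, on which every randomized method with messages of at most $(N\kappa)^a$ bits needs $(N\kappa)^{1/2-\delta}$ rounds.*

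*Proof.* Put $U=N\kappa$. Each node sends $B\le U^{a+1}$ bits per round. For a constant $n$ to be chosen, let

$$m=\lceil(a+3)(\log U)/n\rceil. \tag{4.3}$$

Then $M\ge U^{a+3}$ and $J=O(\log^2U)$. With $c=4(a+3)$, each of $p,J,\Gamma,g$ is $O(U^{c/n})$.

Take $T=\lceil U^{1/2-\delta}\rceil$ and $n>4c/\delta$. Then $\Gamma KW=O(TU^{4c/n})=o(\sqrt U)$. For large $U$, both (3.5) and $M\ge2^{11}T^3J^2B$ hold. A block has at most $5(n+2)$ variables.

Consider a deterministic method with $T-1$ rounds on random tables. Terminals have no tables, so their outputs are functions of the messages. Write each output as $y=\sum_\sigma\lambda_\sigma v(\sigma)$, $\lambda\ge0$, by a fixed rule. For terminal $i$ put $\psi(i,\sigma)=2^{TJ}\lambda_\sigma$. The mass bound gives $\sum_\sigma\psi(i,\sigma)\le1$. By Lemma 4,

$$\mathbb E\,\psi(Z_T)\le1/M+TJ\sqrt{TB/M}<1/16 .$$

On the other hand, $\lambda_\theta\ge y_0-\Gamma d_\theta(y)$ by (3.2), and there are $2^{TJ}$ live terminals. If the method halves the error, Lemmas 2 and 3 give

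$$\mathbb E[\psi(Z_T)\mid\text{tables}]\ge\zeta-\mathcal E\ge1/8 .$$

By Markov's inequality this has probability below $1/2$. Averaging over the randomness of a method extends the conclusion to randomized methods. □

## 5. Deterministic methods on shallow trees

The keys of the preceding network can be found by one sequential pass from the root to the leaves. To exclude such passes, we now let subtrees return keys to their parents.

Every port becomes a pair $(y,z)$, subject to $z\in C$ and $z_0\le y_0$. There are three kinds of nodes.

- A *switch* satisfies (3.3) and $z=\sum_cz^c$. All seven subsets of $\sigma$-lines, including the empty set, are now admissible values of $P(\sigma)$.
- A *digit node* of type $j$ has a table $F_j:\Theta\to\{0,1\}$ and one child. Its vector $(y,y^c,z^c,z)$ lies in the cone generated by
$$\big(v(\sigma),\,v(\sigma),\,v(\tau),\,v(\tau+F_j(\sigma)e_j)\big).$$
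Here $\sigma\in\Theta$, the key $\tau$ vanishes in positions $j,\dots,p$, and $e_j$ has a single 1 in position $j$. For $j=1$ the child and its port are omitted.
- A *junction* has two children and no table. It requires $y\in C$, $y^1=y$, $y^2=2z^1$, $z=2z^2$ and $z_0=y_0$.

We build *modules* recursively. The elementary module $G_0$ is a chain of digit nodes of types $p,\dots,1$ from the top. For a module $G$, let $[G]$ be a cascade with a separate copy of $G$ at each of its $4^J$ bottom ports. The module $G*G'$ is a junction with children $[G]$ and $[G']$. All copies have their own tables.

Define lengths by $\ell(G_0)=1$, $\ell([G])=\ell(G)$ and $\ell(G*G')=\ell(G)+\ell(G')$. For integers $q\ge2$ and $h\ge1$, our network is $G_h$, where

$$G_{k+1}=G_k*\big(G_k*(\cdots*G_k)\big)\qquad(q\text{ factors}).$$

It has length $R=q^h$, at most $hq(J+1)+p$ levels, and at most $10(n+2)$ variables per node. Let $\nu_e$ be the product of one factor for each junction above $e$. The factor is $4g$ if $e$ is in the first branch of that junction, and 2 if it is in the second.

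For given tables, we define what it means to *carry $\theta$ to $\theta'$*.

- $G_0$ does so if $F_j(\theta)=\theta'_j$ for all $j$.
- $[G]$ does so if exactly $2^{J-1}$ copies of $G$ are reached from the top by following the sets $P(\theta)$, and each of them carries $\theta$ to $\theta'$.
- $G*G'$ does so if, for some $\theta''$, $[G]$ carries $\theta$ to $\theta''$ and $[G']$ carries $\theta''$ to $\theta'$.

The live links are those visited in this recursion.

**Lemma 5.** *If $G_h$ carries $\theta^0$ to $\theta'$, it has weight at most $W=p(14gJq)^h$. Every point satisfying the node constraints has $d_{\theta'}(z)\le\mathcal E$ at the root.*

*Proof.* Construct a point recursively, with zeros on links that are not live. A module carrying $\theta$ to $\theta'$ receives $\mu v(\theta)$ and returns $\mu v(\theta')$. In $[G]$, each reached copy has mass $2^{-J}\mu$, so $[G]$ returns $\frac12\mu v(\theta')$. The junction doubles this vector. All constraints hold, and each live port has norm at most $2\mu_e$.

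Let $V(H)$ be the largest possible sum of $\mu_e\nu_e$ over live links, computed within $H$. Then $V(G_0)\le p$ and $V([G])\le J+\frac12V(G)$. Hence

$$V(G*G')\le2gV(G)+V(G')+(4g+2)(J+1).$$

Induction gives $V(G_k)\le p(14gJq)^k$.

For the second assertion, consider a live node that receives $\theta$ and returns $\theta'$ in the point just constructed. Let $\mathcal E'$ be the sum defining $\mathcal E$, computed within its subtree. We prove that every point satisfying the node constraints has

$$d_{\theta'}(z)\le u\,d_\theta(y)+\mathcal E'. \tag{5.1}$$

Here $u\le4g^2$ at the top of a module, $u\le g$ at the top of a cascade, and $u\le5g^2$ always. Transferring (5.1) across a link $e$ costs at most $(2+2u)\|w_e\|\le K\|w_e\|$.

At a digit node, let $\theta''$ be the key returned by the child. Generators with $\sigma=\theta$ have $d_{\theta'}(z)=d_{\theta''}(z^c)$, because $t^0$ is additive in the digits. Other generators have $d_{\theta'}(z)\le1\le\Gamma d_\theta(y)$. Therefore

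$$d_{\theta'}(z)\le d_{\theta''}(z^c)+\Gamma d_\theta(y),$$

with the first term absent for type 1. So $u=p\Gamma$ is valid for $G_0$.

At a switch, use (5.1) for the children in $P(\theta)$. For the other children use $d_{\theta'}(z^c)\le z_0^c\le y_0^c$. By Lemma 1, $u$ becomes $\chi_ju+\Gamma$, and (∗) applies.

At a junction, let $\mathcal E_1$ and $\mathcal E_2$ be the error terms of the two branches, including their top links. Then

$$d_{\theta'}(z)\le2g\,d_{\theta''}(y^2)+2\mathcal E_2=4g\,d_{\theta''}(z^1)+2\mathcal E_2\le4g^2d_\theta(y)+4g\mathcal E_1+2\mathcal E_2 .$$

This is (5.1), by the definition of $\nu_e$. Finally, $d_{\theta^0}(y)=0$ at the root. □

Fix a deterministic method in which each node sends $B$ bits per round, and assume that

$$M\ge30JR^2B. \tag{5.2}$$

An adversary maintains, for each node $i$, a nonempty set $\mathcal F_i$ of tables consistent with its messages. Every choice of tables from these sets then produces the same messages.

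A node is *passive* as long as the adversary has only chosen for it the most frequent message over $\mathcal F_i$ in each round. A key is *free* at node $i$ if every admissible value of its entry occurs in $\mathcal F_i$. After at most $R$ rounds, a passive node retains a fraction at least $2^{-RB}$ of its tables. If $k$ keys are not free, this fraction is at most $(6/7)^k$. Thus the fraction of keys that are not free is at most

$$\eta=5RB/M.$$

We define *open* keys recursively.

- $\theta$ is open for $G_0$ if it is free at all $p$ digit nodes.
- $\theta$ is open for $[G]$ if values $P(\theta)$ can be chosen so that $\theta$ is free at every reached switch, exactly $2^{J-1}$ copies of $G$ are reached, and $\theta$ is open for each of them.
- $\theta$ is open for $G*G'$ if it is open for $[G]$.

**Lemma 6.** *Let $H$ be a module or a subtree $[G]$ occurring in $G_h$. If all its nodes are passive after at most $R$ rounds, some key is open for $H$.*

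*Proof.* For $G_0$, the fraction of keys that are not open is at most $p\eta\le J\eta$. Suppose that this fraction is at most $\varphi$ for each copy of $G$ in $[G]$.

Draw $\theta$ uniformly, and draw an independent uniform $\theta$-line at each switch of the cascade. Exactly $2^J$ copies are reached. Each copy is reached with probability $2^{-J}$, whatever $\theta$ is. Call a copy *bad* if $\theta$ is not open for it, or is not free at a switch above it in this cascade. The expected number of bad reached copies is at most $2^J(\varphi+J\eta)$.

If at most $2^{J-1}$ reached copies are bad, keep $2^{J-1}$ good ones and delete from the lines all children that do not lead to them. This shows that $\theta$ is open. By Markov's inequality, the fraction of keys that are not open for $[G]$ is at most $2(\varphi+J\eta)$.

Every composite module in $G_h$ has the form $G_k*G'$ with $k<h$. By induction on $k$, its fraction is at most $(3\cdot2^{k+1}-2)J\eta$. Hence the fraction for every $H$ in the lemma is less than $6\cdot2^hJ\eta$. This is at most 1, by (5.2) and $2^h\le R$. □

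**Lemma 7.** *Let $H$ be as in Lemma 6, with all its nodes passive after round $t$. Let $\theta$ be open for $H$ at that time, and let $t+\ell(H)\le R$. Whatever the other nodes announce, the adversary can play the next $\ell(H)-1$ rounds in $H$ so that afterwards the following holds. For every $\theta'$, the sets $\mathcal F_i$ can be shrunk to nonempty sets on whose product $H$ carries $\theta$ to $\theta'$.*

*Proof.* We use induction on the construction. For $G_0$ no round is played, and the claim follows from freeness.

For $[G]$, fix at once the entries $P(\theta)$ that witness openness. Apply the induction hypothesis simultaneously in all reached copies. At the end, shrink each of them to the same $\theta'$.

For $G*G'$, play $\ell(G)-1$ rounds in $[G]$ by induction, keeping $[G']$ passive. The messages of the next round depend only on the tables and on earlier rounds, so the adversary may settle them in any order. It first answers passively for $[G']$. By Lemma 6, some key $\theta''$ is then open for $[G']$. It next shrinks the sets in $[G]$ so that $[G]$ carries $\theta$ to $\theta''$. Only then does it choose consistent messages for $[G]$. Finally, it plays $\ell(G')-1$ further rounds in $[G']$, starting from $\theta''$.

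Nodes not mentioned announce any consistent messages. □

**Proposition 2.** *Under (5.2), there are two choices of tables that produce the same messages for $R-1$ rounds and for which $G_h$ carries $\theta^0$ to different keys. If (3.5) also holds, with $W$ from Lemma 5, the method needs $R$ rounds.*

*Proof.* Initially every key is open, so Lemma 7 gives the two choices. Let $\theta'\ne\theta''$ be their keys.

The root is a junction and has no table. After $R-1$ rounds its output $(y,z)$ is therefore the same for both choices. Since $z\in C$ and $z_0=\zeta$, (3.2) gives

$$d_{\theta'}(z)+d_{\theta''}(z)\ge\zeta/\Gamma. \tag{5.3}$$

If the error were halved in both cases, Lemmas 2 and 5 would give $\zeta\ge1/4$ and make each term on the left smaller than $1/(8\Gamma)$. This is impossible. □

The two main consequences correspond to constant $h$ and to constant $q$.

**Theorem 2.** *For deterministic methods, Theorem 1 holds, with other constants $n_0$ and $U_0$, for a family whose tree has at most $(N\kappa)^\delta$ levels.*

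*Proof.* Put $U=N\kappa$, $h=\lceil1/\delta\rceil$ and $q=\lceil U^{(1/2-\delta)/h}\rceil$. Then $U^{1/2-\delta}\le R\le2^hU^{1/2-\delta}$. Choose $m$ by (4.3), with $n>(2h+4)c/\delta$ and $c=4(a+3)$.

As $B\le U^{a+1}$, condition (5.2) holds for large $U$. So does (3.5), because

$$\Gamma KW=O\big(RU^{(2h+4)c/n}\big)=o(\sqrt U).$$

The number of levels is at most $hq(J+1)+p=O(U^{\delta/2}\log^2U)$. Proposition 2 now applies. □

A pass down and up this tree, one level at a time, takes at most $2(N\kappa)^\delta$ rounds. A deterministic method organized in such passes therefore needs at least $\frac12(N\kappa)^{1/2-2\delta}$ of them.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. For every $h\ge1$ there is a family of tree problems with $N=1$, at most 30 variables per block, at most $C_1h^3$ levels and $\kappa\le2^{C_1h^2}$, on which every deterministic method with $2^h$-bit messages needs $2^h$ rounds.*

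*In particular, no deterministic method halves the error on all such problems with both the number of rounds and the message length polynomial in $\log(L\kappa)$.*

*Proof.* Take $n=1$, $q=2$ and $B=R=2^h$. Since $J=O(m^2)$, condition (5.2) holds for some $m=O(h)$. Then $g=2^{O(h)}$, $W=2^{O(h^2)}$, and there are $O(h^3)$ levels. Put $\kappa=(80\,\Gamma KW)^2$ and apply Proposition 2. The last assertion follows from $\log(L\kappa)=O(h^3)$. □

## 6. Applications

The main application in [13] is scenario decomposition, where nonanticipativity can be expressed with $N=1$. Our last construction gives a lower bound for that problem class that makes no reference to an augmented Lagrangian.

**Example:** *Multistage stochastic programs of fixed stage dimension*

Take the network in the proof of Theorem 3, with unscaled ports and $\zeta=1$. Attach one extra leaf to every node, and give the children of each node equal conditional probabilities. Pad the branches with cost-free stages to a common horizon $T$.

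The root chooses a point in its public polytope. Every other original node chooses its at most 30 variables in $[0,2]$ and pays $\|w_e\|_1$ for the link to its parent. The extra leaf of a node pays the $\ell_1$ distance from that node's decision to its polytope.

This is a convex piecewise-linear stochastic program with complete recourse and at most five outcomes per stage. Each scenario contains at most one table. Hence Proposition 2 applies both to methods that decompose by nodes and to those that decompose by scenarios, as in [12, 13].

For each of the two choices of tables in Proposition 2, the optimal value is 0. Suppose that a first-stage decision extends to a policy of expected cost at most $6^{-T}$. Every node has probability at least $5^{-T}$. Moving each decision to a nearest point of its polytope therefore gives a point of the network with $\sum_e\|w_e\|_1\le(5/6)^T$, and leaves the root unchanged. Since $\nu_e\le(4g)^h$, Lemma 5 yields

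$$d_{\theta'}(z)\le K(4g)^h(5/6)^T<\frac1{2\Gamma},$$

provided that $T\ge C_2h^3$ for a suitable absolute constant $C_2$. By (5.3), no first-stage decision has this property for both choices of tables. Taking $h=\lfloor(T/C_2)^{1/3}\rfloor$, we obtain the following result.

**Corollary 1.** *There is $c_0>0$ such that the following holds for all large $T$. Consider $T$-stage convex stochastic programs with complete recourse, at most 30 variables in $[0,2]$ per stage, at most five outcomes per stage, and stage costs that are 1-Lipschitz in the $\ell_1$ norm. Let a deterministic method receive at most $2^{c_0T^{1/3}}$ bits per round from each node, or from each scenario. Then it needs at least $2^{c_0T^{1/3}}$ rounds, in the worst case, to find a $6^{-T}$-optimal first-stage decision.*

Thus, even in fixed dimension, no such method has a number of passes polynomial in the horizon and in the number of correct digits.

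Theorems 1 and 2 and Proposition 1 show that $1/2$ is the best exponent of $N\kappa$ valid for all bounded block sizes, even on trees. We do not know whether the exponent $1/3$ in Corollary 1 is optimal. Nor do we know whether Theorems 2 and 3 extend to randomized methods: their proofs use an adversary that chooses the tables after seeing the earlier messages.
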